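# A Short Convergence Proof for Gradient Learning With Smoothing Group Lasso Penalty in Ridge Polynomial Neural Networks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Ridge polynomial neural networks (RPNNs) can be pruned by gradient training with a smoothing Group Lasso penalty. Fan, Peng, Li and Lin gave monotonicity and convergence theorems for this algorithm. They assume bounded loss derivatives, bounded outputs of the summing units, a small smoothing parameter and an explicit bound on the learning rate. For convergence, they also assume that the weights stay in a compact set containing finitely many stationary points. We give a short, self-contained proof of these theorems with the same learning rate bound. Each training step is controlled by one Taylor expansion of one function of a real variable. No Hessian matrix, Lipschitz estimate for the gradient or external convergence lemma is needed. We also make "small" precise: their learning rate bound guarantees monotonicity exactly when the smoothing parameter is at most $3/2$.

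**INDEX TERMS** Convergence, quadratic majorant, ridge polynomial neural network, smoothing Group Lasso.

## I. INTRODUCTION

High order neural networks obtain their nonlinear mapping ability from products of weighted sums. The ridge polynomial neural network (RPNN) of Shin and Ghosh [1] adds up such products in increasing degrees. Its size grows quickly with its order, so it is useful to remove whole units during training. The Group Lasso penalty [2] suits this purpose, but it must be smoothed at the origin before the gradient method applies.

The convergence of such algorithms has been studied in several settings. Gradient training of RPNNs is analyzed without a penalty in [3] and with weight decay in [4]. Smoothing Group Lasso penalties are treated for feedforward networks in [5] and for online training of Pi-Sigma networks in [6]. A recent analysis of layered networks, with learning rates that depend on the weight norm, is given in [7].

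The closest work is that of Fan, Peng, Li and Lin [8], whose theorems we reprove. We know of no other published proof of them. The proof in [8] expands the product units, the loss and the penalty separately, and uses a further telescoping estimate for differences of products. It then quotes a lemma on sequences to obtain convergence of the weights. It also uses the Hessian of the penalty, which does not exist on the boundary of the smoothing region.

The textbook alternative would be to prove a Lipschitz bound for the full gradient with the required constant, and then invoke the descent lemma [9] and Ostrowski's theorem on cluster points [10]. Less is needed. We replace the penalty by a tangent quadratic lying above it, restrict the resulting function to one training step, and differentiate twice.

The ingredients are classical. The quadratic majorant is the one behind iteratively reweighted least squares [11], [12] and the smoothed Weiszfeld algorithm [13]. Measuring curvature only along a step is the idea underlying the descent lemma, and is developed in [14]. Our last step is a direct proof of the finite case of Ostrowski's theorem. The contributions of this paper are the following:

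(i) Both theorems of [8] are proved in about a page, under Assumptions A1–A4 below and with no loss in the learning rate. The argument never differentiates the penalty twice.

(ii) The constant $M$ in the learning rate bound need only satisfy $M\ge 1/(2\alpha)$, where $\alpha$ is the smoothing parameter. An example shows that no smaller value guarantees monotonicity.

(iii) The gradient tends to zero under A1–A3 alone. Moreover, under A1, a learning rate computed from the initial data ensures both A2 and A3.

Sections II and III describe the network and the algorithm. Section IV states the theorems, Section V examines their assumptions through two examples, and Section VI concludes. The proofs of the theorems are in the Appendix.

## II. NETWORK STRUCTURE DESCRIPTION

### A. PI-SIGMA NEURAL NETWORK (PSNN)

As in [8], an input is a vector $x=(x_0,\dots,x_n)\in\mathbb R^{n+1}$ with threshold coordinate $x_0=1$. A PSNN block of order $i$ has $i$ summing units with weights $w_{i1},\dots,w_{ii}\in\mathbb R^{n+1}$, and it multiplies their outputs $\langle w_{ij},x\rangle$.

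### B. RIDGE POLYNOMIAL NEURAL NETWORK (RPNN)

An RPNN of order $k$ has one block of each order $1,\dots,k$. With a sigmoid activation $g$, its output is

$$
y=g(\varphi(w,x)),\qquad \varphi(w,x)=\sum_{i=1}^k\prod_{j=1}^i\langle w_{ij},x\rangle . \tag{II.1}
$$

The vector $w$ collects the $k(k+1)/2$ groups $w_{ij}$. All norms are Euclidean, and $\sum_{i,j}$ runs over $1\le j\le i\le k$.

## III. BATCH GRADIENT LEARNING ALGORITHM FOR RPNN

### A. THE ORIGINAL GROUP LASSO REGULARIZATION

Given training samples $(x^a,O^a)$, $1\le a\le A$, put $f_a(t)=\frac12(O^a-g(t))^2$. The Group Lasso adds the term $\lambda\sum_{i,j}\|w_{ij}\|$, with $\lambda>0$, to the training error $\sum_a f_a(\varphi(w,x^a))$. This term has no gradient where a group vanishes.

### B. THE SMOOTHING GROUP LASSO REGULARIZATION

For $\alpha>0$, the norm is replaced by

$$
h(z)=\begin{cases}\|z\|, & \|z\|>\alpha,\\[2pt] \dfrac{\|z\|^2}{2\alpha}+\dfrac{\alpha}{2}, & \|z\|\le\alpha,\end{cases}
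\qquad\text{so that}\qquad
\nabla h(z)=\frac{z}{\max\{\alpha,\|z\|\}} . \tag{III.1}
$$

The error function becomes

$$
E(w)=\sum_{a=1}^A f_a(\varphi(w,x^a))+\lambda\sum_{i,j}h(w_{ij})\ \ge 0, \tag{III.2}
$$

and the weights are updated by

$$
w^{m+1}=w^m-\eta\nabla E(w^m),\qquad m=0,1,2,\dots \tag{III.3}
$$

## IV. THEOREMS OF MONOTONICITY AND CONVERGENCE

We use the following assumptions.

*Assumption A1:* Each $f_a$ is twice differentiable, and $|f_a'|\le C_1$ and $|f_a''|\le C_1$ on $\mathbb R$.

*Assumption A2:* For all $m,i,j,a$, we have $|\langle w_{ij}^m,x^a\rangle|\le C_2$ and $\|x^a\|\le C_2$.

*Assumption A3:* For some constant $M\ge 1/(2\alpha)$,

$$
0<\eta<\frac{4}{2A(k-1)C_1C_2^k+Ak(k+1)C_1C_2^{2k}+4M\lambda}. \tag{IV.1}
$$

*Assumption A4:* The sequence $\{w^m\}$ lies in a compact set $D$, and $\Omega=\{w\in D:\nabla E(w)=0\}$ is finite.

*Remark:* These are the assumptions of [8], except that we allow any $M\ge 1/(2\alpha)$. In [8], $\alpha$ is stipulated to be very small and $M=\sqrt6/(4\sqrt{\alpha^3})$, where we read the printed letter $a$ as $\alpha$. This value satisfies $M\ge1/(2\alpha)$ exactly when $\alpha\le3/2$. For larger $\alpha$, Example 1 shows that the monotonicity statement is false. The proof in [8] itself uses $M$ as a bound for the Hessian of $h$, which near the origin requires $M\ge1/\alpha$, that is, $\alpha\le3/8$.

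**Theorem 1:** *Let $\{w^m\}$ be generated by (III.3) from any $w^0$, and suppose that A1–A3 hold. Then*

*(i) $E(w^{m+1})\le E(w^m)$ for all $m\ge0$;*

*(ii) $E(w^m)$ converges to a limit $E^*\ge0$.*

**Theorem 2:** *Under the hypotheses of Theorem 1,*

*(i) $\|\nabla E(w^m)\|\to0$;*

*(ii) if A4 also holds, then $w^m\to w^*$ for some $w^*\in\Omega$.*

## V. ANALYTICAL EXAMPLES

Neither example is used in the proofs of the theorems.

### A. EXAMPLE 1: THE CONDITION ON $M$ IS SHARP

Fix $\alpha>0$ and $0<M<1/(2\alpha)$. Take $k=A=1$, $x^1=(1,0,\dots,0)$, $O^1=1/2$ and $g(t)=1/(1+e^{-t})$. Then $f_1(t)=\frac18\tanh^2(t/2)$, and A1 holds with $C_1=1$. Let

$$
\lambda\ge1,\qquad \eta=2\alpha/\lambda,\qquad w^0=\alpha x^1 .
$$

The iterates have the form $w^m=u_mx^1$. The function $u\mapsto E(ux^1)$ is even, and its derivative has the sign of $u$ and absolute value at most $1+\lambda$. Each step is therefore directed toward the origin and has length at most $4\alpha$, so $|u_m|\le4\alpha$ by induction. Hence A2 holds with $C_2=\max\{1,4\alpha\}$, and A4 holds with $D=\{ux^1:|u|\le4\alpha\}$ and $\Omega=\{0\}$.

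Inequality (IV.1) now reads $\alpha C_2^2<\lambda(1-2\alpha M)$, which is true for large $\lambda$. However,

$$
u_1=-\alpha-\eta f_1'(\alpha)<-\alpha ,
$$

and so $E(w^1)>E(w^0)$.

### B. EXAMPLE 2: CHOOSING THE LEARNING RATE IN ADVANCE

Assumption A2 concerns the whole trajectory, which depends on $\eta$. It can nevertheless be secured before training. Suppose that A1 holds, take any $w^0$, and set

$$
C_2=\max\{1,E(w^0)/\lambda\}\cdot\max_a\|x^a\| . \tag{V.1}
$$

If $\eta$ satisfies A3 with this $C_2$, then A2 holds. This is verified at the end of the Appendix.

## VI. CONCLUSION

Under A1–A3, monotonicity and weak convergence of the smoothing Group Lasso algorithm follow from one second derivative along the training step. Under A4, strong convergence follows because the nearest point of $\Omega$ eventually stops changing. The learning rate bound of [8] is retained for every $\alpha\le3/2$, which is the whole range in which it guarantees monotonicity.

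## APPENDIX

**Proof of Theorem 1.** Put

$$
L=AC_1\Big[(k-1)C_2^k+\frac{k(k+1)}2C_2^{2k}\Big]+\frac\lambda\alpha,\qquad \beta=\frac1\eta-\frac L2 .
$$

Since $M\ge1/(2\alpha)$, the denominator in (IV.1) is at least $2L$, so $\beta>0$. Also $C_2\ge\|x^a\|\ge1$, because $x_0^a=1$.

*Step 1: a majorant along the step.* For $r>0$ let

$$
q_r(z)=\frac{\|z\|^2}{2r}+\frac r2 .
$$

As a function of $r$, this decreases for $r\le\|z\|$ and increases for $r\ge\|z\|$. Its minimum over $r\ge\alpha$ is therefore attained at $r=\max\{\alpha,\|z\|\}$. For that $r$, (III.1) gives $q_r(z)=h(z)$ and $\nabla q_r(z)=z/r=\nabla h(z)$. In particular, $h\le q_r$ everywhere for every $r\ge\alpha$.

Fix $m$, and write $d=w^{m+1}-w^m$ and $r_{ij}=\max\{\alpha,\|w_{ij}^m\|\}$. Define

$$
p_a(t)=\varphi(w^m+td,x^a),\qquad
\psi(t)=\sum_a f_a(p_a(t))+\lambda\sum_{i,j}q_{r_{ij}}(w_{ij}^m+td_{ij}).
$$

Then $\psi$ is twice differentiable, and the properties of $q_r$ give

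$$
E(w^m+td)\le\psi(t),\qquad \psi(0)=E(w^m),\qquad \psi'(0)=\langle\nabla E(w^m),d\rangle=-\frac{\|d\|^2}{\eta}. \tag{A.1}
$$

*Step 2: its second derivative.* Each factor $\langle w_{ij}^m+td_{ij},x^a\rangle$ in $p_a$ is affine in $t$, with slope at most $C_2\|d_{ij}\|$ in absolute value. By A2 the factor lies in $[-C_2,C_2]$ at $t=0$ and $t=1$, hence throughout $[0,1]$. On this interval, the product rule and $C_2\ge1$ give

$$
|p_a'|\le C_2^k\sum_{i,j}\|d_{ij}\|\le C_2^k\sqrt{\frac{k(k+1)}2}\,\|d\|,
$$

$$
|p_a''|\le C_2^k\sum_{i=1}^k\ \sum_{1\le j<s\le i}2\|d_{ij}\|\,\|d_{is}\|\le (k-1)C_2^k\|d\|^2 .
$$

The first line uses the Cauchy–Schwarz inequality. The second uses $2uv\le u^2+v^2$ and the fact that each group occurs in at most $k-1$ pairs. By A1 and $r_{ij}\ge\alpha$,

$$
\psi''=\sum_a\big[f_a'(p_a)\,p_a''+f_a''(p_a)\,(p_a')^2\big]+\lambda\sum_{i,j}\frac{\|d_{ij}\|^2}{r_{ij}}\le L\|d\|^2 . \tag{A.2}
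$$

Taylor's formula, with (A.1) and (A.2), now yields

$$
E(w^{m+1})\le\psi(1)\le\psi(0)+\psi'(0)+\frac L2\|d\|^2=E(w^m)-\beta\|w^{m+1}-w^m\|^2 . \tag{A.3}
$$

This proves (i). Since $E\ge0$, (ii) follows. □

**Proof of Theorem 2.** (i) By (A.3) and Theorem 1(ii),

$$
\beta\eta^2\|\nabla E(w^m)\|^2=\beta\|w^{m+1}-w^m\|^2\le E(w^m)-E(w^{m+1})\to0 . \tag{A.4}
$$

(ii) Every subsequence of $\{w^m\}$ has a cluster point in the compact set $D$. This point lies in $\Omega$, by (i) and the continuity of $\nabla E$. Hence $\Omega$ is nonempty and $\operatorname{dist}(w^m,\Omega)\to0$. Let $z^m$ be a point of $\Omega$ nearest to $w^m$. By (A.4),

$$
\|z^{m+1}-z^m\|\le\|z^{m+1}-w^{m+1}\|+\|w^{m+1}-w^m\|+\|w^m-z^m\|\to0 .
$$

Since $\Omega$ is finite, $z^m$ equals one fixed point $w^*\in\Omega$ for all large $m$. Therefore $w^m\to w^*$. □

**Verification of Example 2.** We use a standard first-exit argument. Since $h(z)\ge\|z\|$, we have $\lambda\|w_{ij}\|\le E(w)$. By (V.1), every $w$ with $E(w)\le E(w^0)$ thus satisfies the bounds in A2. It suffices to prove $E(w^m)\le E(w^0)$ by induction.

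Assume this for some $m$, and define $d$ and $\psi$ as in Step 1, which does not use A2. We may suppose $d\ne0$, so that $\psi'(0)<0$. If $\psi(1)\ge\psi(0)$, there is a first $\tau\in(0,1]$ with $\psi(\tau)=\psi(0)$. On $[0,\tau]$ we have $E(w^m+td)\le\psi(t)\le E(w^0)$, so all factors are bounded by $C_2$ and (A.2) holds there. Taylor's formula then gives

$$
\psi(\tau)\le\psi(0)-\tau\beta\|d\|^2<\psi(0),
$$

a contradiction. Hence $E(w^{m+1})\le\psi(1)<E(w^m)$. □
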